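# When Does the Correlation Graph Help? Sharp Thresholds for Graph-Guided Fused Lasso with a Graph Learned from Its Own Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study graph-guided fused lasso (GFlasso) when its graph is obtained by thresholding the sample correlations of the outputs being regressed. Such a graph misses true edges, contains spurious ones, and depends on the regression noise. We ask when it still allows GFlasso to select inputs that are too weak for lasso, and we answer for a Gaussian model in which $K$ outputs form groups of size $m$. For small groups, we show that the spurious edges add up to an OSCAR penalty. The weakest recoverable effect is then that of lasso multiplied by $\max\{m^{-1/2},q\}$, where $q$ is the spurious share of the edge weight. For large, weakly correlated groups, we determine the phase diagram of support recovery, optimized over all thresholds, monotone weight functions and regularization parameters. When the effects have equal size, we obtain the recovery threshold below the lasso level with its exact constant.

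## 1 Introduction

In multi-task regression, an input that weakly affects several outputs can be found by pooling those outputs. GFlasso [1, 2] pools by fusing regression coefficients along the edges of a signed, weighted graph. Chen, Kim, Lin, Carbonell and Xing [1] construct this graph by keeping the sample correlations that exceed a threshold $\rho$. In simulations with ten outputs, they observe that lowering $\rho$ does little harm. Their consistency theorem holds the dimensions and the edge weights fixed. In gene expression studies, however, there are thousands of outputs, and chance correlations can far outnumber real ones.

In this paper, we ask how weak an effect the complete procedure, including the construction of the graph, can select without false positives. We make two contributions. First, for groups of fixed size, we identify the penalty that the spurious edges create and compute its exact cost. Second, for large groups whose correlations are comparable to sampling error, we find the performance of the best choice of weights. GFlasso can improve on lasso when a typical output's most correlated partner lies in its own group. Below that boundary, no monotone weighting helps.

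Existing theory for fusion penalties mostly takes the graph as given. It includes recovery conditions [3, 4], risk bounds [5], and recent minimax rates for multi-task fusion on the complete graph [6]. Price and Sherwood [7] learn output clusters jointly with the coefficients, using a different penalty. Two recent papers are closest to our question. Rosen and Xu [8] bound the mean squared error of convex clustering by an expression involving the fraction of between-cluster edges. That result is an upper bound, for a random graph independent of the noise. Castellani et al. [9] study the reuse of one covariance matrix as both graph and features in a linear graph convolution. Our results give matching upper and lower thresholds for a fusion estimator whose graph comes from the same sample.

The proofs borrow the primal-dual witness of Wainwright [10], flow certificates as in [4], and the decoupling approach to kernel matrices of [11, 12].

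Section 2 sets up the model. Sections 3 and 4 treat small and large groups, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminary: GFlasso on the Sample Correlation Graph

Let $Y=XB+E$, where $X\in\mathbb R^{n\times J}$ and $E\in\mathbb R^{n\times K}$ have independent $N(0,1)$ entries. We write $x_j,e_k,y_k$ for the columns and $r_{kl}$ for the cosine between $y_k$ and $y_l$. After a rotation, this is the same as centering $n+1$ samples and using Pearson correlations.

We use an idealized form of the simulation model in [1]. The outputs are divided into $G$ unknown groups $V_1,\dots,V_G$ of size $m\ge2$. Group $g$ has a set $S_g$ of $s$ relevant inputs, and these sets are disjoint. We have $\beta_{jk}=\theta_j\ne0$ if $j\in S_g$ and $k\in V_g$, and $\beta_{jk}=0$ otherwise. The quantity $h=\sum_{j\in S_g}\theta_j^2$ is the same for all groups, so the population correlation within a group is $r_0=h/(1+h)$.

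All parameters may depend on $n\to\infty$. For some constants $c,C>0$, we assume
$$G\ge n^c,\qquad J,K\le n^C,\qquad J\ge 2sG,\qquad s\log n=o(n).$$
We write "whp" for "with probability tending to one."

Let $\tau:[0,1]\to[0,\infty)$ be nondecreasing and put $w_{kl}=\tau(|r_{kl}|)$. The *standard weights* are $\tau(r)=r\,\mathbf 1\{r>\rho\}$. For $\lambda,\gamma\ge0$, a *fit* is any minimizer $\hat B$ of
$$\frac12\|Y-XB'\|_F^2+\sqrt n\Big(\lambda\|B'\|_1+\gamma\sum_j\Omega(B'_{j\cdot})\Big),\qquad \Omega(v)=\sum_{k<l}w_{kl}\,|v_k-\operatorname{sign}(r_{kl})v_l|.$$

A matrix is *clean* if its support is contained in that of $B$. A fit *recovers input $j$* if it is clean and its $j$-th row has the correct signs. It is *exact* if it recovers every input.

Our benchmark is
$$b_{\rm lasso}=L/\sqrt n,\qquad L=\sqrt{2\log(JK)}.$$
This is the usual level at which lasso ($\gamma=0$) begins to select a given coefficient without false positives. An oracle that knows the groups can average their outputs, which reduces the level to order $b_{\rm lasso}/\sqrt m$.

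## 3 Small Groups: The Cost of Spurious Edges

In this section, $m$ and $h>0$ are fixed. We use the standard weights with a nonrandom threshold $\rho=\rho_n\ge0$ such that $\limsup\rho_n<r_0$. A pair of outputs from different groups has expected weight
$$p_\rho=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n+1)/2)}\,(1-\rho^2)^{(n-1)/2}.$$
We define the spurious degree, the true degree and the spurious share by
$$D=(K-m)p_\rho,\qquad T=(m-1)r_0,\qquad q=\frac{D}{D+T}.$$

### 3.1 A Reformulation of the Penalty

A spurious edge has a random sign, and $\frac12(|x-y|+|x+y|)=\max(|x|,|y|)$. The sum of these pairwise maxima is the penalty introduced in OSCAR [13]. The next theorem shows that this averaging holds uniformly, even when $K$ is much larger than $n$.

**Theorem 1.** *Whp, for all $v\in\mathbb R^K$,*
$$\Big|\Omega(v)-r_0\sum_g\sum_{\substack{k<l\\ k,l\in V_g}}|v_k-v_l|-p_\rho\sum_{k<l}\max(|v_k|,|v_l|)\Big|\le C\,\frac{\log^{3/4}n}{n^{1/4}}\,(1+D)\,\|v\|_1 .$$

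Because the bound is uniform, it applies to vectors that depend on the same noise as the graph.

### 3.2 The Recovery Threshold

**Theorem 2.** *Assume $s=o(\sqrt n)$. Fix $\epsilon\in(0,1)$, let $j$ be a given relevant input, and set*
$$b^*=\max\{m^{-1/2},\,q\}\;b_{\rm lasso}.$$

*(a) If $|\theta_j|\ge(1+\epsilon)b^*$, there are nonrandom $\lambda,\gamma$ for which whp the fit is unique and recovers $j$.*

*(b) If $|\theta_j|\le(1-\epsilon)b^*$, then whp no $\lambda,\gamma$ give a fit that recovers $j$.*

The reason is that, on a sparse row, OSCAR acts like an extra lasso penalty $\gamma D$. Suppressing single noise entries requires $\lambda+\gamma(D+T)\ge L$. Suppressing their group averages requires $\lambda+\gamma D\ge L/\sqrt m$. A true effect must survive shrinkage by $\lambda+\gamma D$, and minimizing this quantity gives $b^*$.

Spurious edges therefore cost nothing to first order as long as $D\le r_0(\sqrt m+1)$. They erase the entire gain when $D\to\infty$.

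As an illustration of the asymptotic formula, take $n=99$, $\rho=0.1$, $m=3$ and $r_0=1/2$, so that $p_\rho\approx0.049$. With about ten outputs, $q\approx0.26<m^{-1/2}$, which agrees with the robustness reported in [1]. The loss begins near $K=31$. At $K\approx1000$, we have $q\approx0.98$.

## 4 Large Groups: The Best Possible Weighting

In Section 3, a suitable $\rho$ removes all spurious edges. We now allow correlations so weak that no threshold separates true pairs from spurious ones. Fix $\alpha\in(0,1)$ and assume $m=K^{\alpha+o(1)}$.

### 4.1 Phase Diagram

Put $\omega=\sqrt{2\log K/n}$ and suppose that $r_0/\omega\to a\in[0,\infty]$. Define
$$\nu=(a+\sqrt\alpha)^2,\qquad \kappa=\min\{(\nu-1)_+,\ \alpha/2\},\qquad b=\min_j|\theta_j|,$$
where the last minimum is over the relevant inputs.

**Theorem 3.** *Fix $\epsilon\in(0,1)$.*

*(a) If $\sqrt n\,b\ge K^{-\kappa+\epsilon}$, there are nonrandom $\rho,\lambda,\gamma$ for which whp the fit with standard weights is unique and exact. If $\nu>1+\alpha/2$, it suffices that $b\ge4b_{\rm lasso}/\sqrt m$.*

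*(b) If $\sqrt n\,b\le K^{-\kappa-\epsilon}$, then whp no $\tau,\lambda,\gamma$ give an exact fit. The same holds if $\nu<1$ and $b\le c_0b_{\rm lasso}$, for a constant $c_0>0$.*

*(c) Suppose that $\nu<1$ and $s=o(\sqrt n)$, and that each group has an input $j_g\in S_g$ with $|\theta_{j_g}|\le(1-\epsilon)b_{\rm lasso}$. Let $\tau(r)=\tau_0(r)\mathbf 1\{r>\rho\}$, where $\tau_0\ge0$ is nonrandom and nondecreasing. Then whp, uniformly over $\rho,\lambda,\gamma$, every clean fit selects only $o(K)$ of the $K$ nonzero coefficients of these inputs.*

Part (b) holds even if the weight function is chosen with knowledge of the data and of $B$. The three phases are as follows.

| Phase | Smallest $b$ that allows exact recovery |
|---|---|
| $\nu<1$ | of the order of $b_{\rm lasso}$ |
| $1<\nu<1+\alpha/2$ | $K^{1-\nu+o(1)}\,b_{\rm lasso}$ |
| $\nu>1+\alpha/2$ | of the oracle order $b_{\rm lasso}/\sqrt m$ |

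A typical output's largest correlation is about $\sqrt\nu\,\omega$ inside its group and about $\omega$ outside. The boundary $\nu=1$ thus has the same form as that of the maximum test for sparse mixtures [14]. For $\nu>1$, the best threshold lies just below $\sqrt\nu\,\omega$. At that threshold each group is still an expander, and the spurious share is about $K^{1-\nu}$. The resulting graph omits almost all true edges.

### 4.2 Effects of Equal Size

The simulations in [1] give all nonzero coefficients the same size $b$. Then $h=sb^2$, so the effects that we want to find are also the only source of the graph. Define
$$b_{\rm graph}^2=\frac{\sqrt{2\log K+\log_+(s/\sqrt n)}-\sqrt{2\log m}}{s\sqrt n},\qquad \log_+x=\max(\log x,0).$$

**Theorem 4.** *Suppose that $|\theta_j|=b$ for all relevant $j$, and that $s\le\sqrt n\,m^{1-c}$ for some $c>0$. Fix $\epsilon\in(0,1)$.*

*(a) If $b\ge(1+\epsilon)b_{\rm graph}$, then suitably tuned GFlasso with standard weights is exact whp.*

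*(b) If $b\le(1-\epsilon)\min\{b_{\rm graph},b_{\rm lasso}\}$, then whp no $\tau,\lambda,\gamma$ give an exact fit.*

To first order, exact recovery below the lasso level is therefore possible precisely when
$$s>\frac{\sqrt n\,\big(\sqrt{2\log K}-\sqrt{2\log m}\big)}{2\log(JK)}.$$
Each group must share on the order of $\sqrt{n/\log n}$ inputs. When $s$ exceeds $\sqrt n$ by a power of $n$, the gain over lasso is also a power of $n$.

## 5 Conclusions

We have determined when GFlasso benefits from a graph built from its own outputs. For small groups, the cost of spurious edges is their share of the weight, once that share exceeds $m^{-1/2}$. For large groups, the standard weights attain the best recovery exponent among all monotone weights. With equal effects below the lasso level, they also attain the best constant.

These results concern selection without false positives, under a Gaussian design with independent noise and disjoint supports. The tunings in the positive results depend on the model parameters. We have not analyzed prediction error or cross-validation.

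## Appendix

### A.1 Optimality Conditions and Three Lemmas

Constants may change from line to line. All $o(\cdot)$ terms are uniform in $\tau,\lambda,\gamma$. A bar denotes an average over a group. For a set $H$ of outputs, a subscript $H$ denotes an average over $H$.

Let $r$ be the cosine between two independent isotropic vectors. Its density is proportional to $(1-r^2)^{(n-3)/2}$, which gives the formula for $p_\rho$. Fix $r_*=C\sqrt{\log n/n}$ such that $P(|r|>r_*)\le(nJK)^{-3}$.

For $k\in V_g$ we have $y_k=f_g+e_k$, where the $f_g\sim N(0,hI)$ are independent. Whp, all independent pairs among the vectors $x_j,e_k,\bar e_g,f_g,y_k$ have absolute cosine at most $r_*$. Their squared norms are also within a factor $1+O(r_*)$ of their means. In particular, $|r_{kl}|\le r_*$ across groups and $r_{kl}=r_0+O(r_*)$ within groups.

Define
$$\xi=\frac{X^TE}{\sqrt n},\quad \Sigma=\frac{X^TX}{n},\quad \Delta=\sqrt n(\hat B-B),\quad R=(I-\Sigma)\Delta,$$
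so that
$$Z:=X^T(Y-X\hat B)/\sqrt n=\xi-\Delta+R.$$
Given $x_j$, the $\xi_{jk}$ are independent $N(0,\|x_j\|^2/n)$. Hence whp, for all $j$,
$$|\xi_{jH}|\le(1+o(1))L/\sqrt{|H|},\qquad \|\xi_{j\cdot}\|_2\le2\sqrt K. \tag{1}$$
Here $H$ ranges over single outputs and groups. When $m$ is fixed, it may range over all nonempty subsets of groups.

A matrix $\hat B$ is a fit if and only if
$$Z_{jk}=\lambda u_{jk}+\gamma\sum_{l\neq k} w_{kl}A^j_{kl} \tag{2}$$
for all $j,k$, where $u_{jk}$ is a subgradient of $|\cdot|$ at $\hat\beta_{jk}$, $A^j_{kl}$ is a subgradient of $|\cdot|$ at $\hat\beta_{jk}-\operatorname{sign}(r_{kl})\hat\beta_{jl}$, and $A^j_{lk}=-\operatorname{sign}(r_{kl})A^j_{kl}$.

If a clean matrix satisfies (2) with $\lambda>0$ and $|u_{jk}|<1$ off the support of $B$, then it is the unique fit. Indeed, all fits have the same fitted values and the same penalty, so they admit the same subgradients and are clean. Each $X_{S_g}$ is injective, so the fits coincide.

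Call an edge *true* if it lies within a group and has positive sign, and *false* otherwise. Let $d_k$ be the weighted degree of $k$, and let $\phi_k$ be the part due to false edges. True edges cancel when (2) is averaged over a group, so every fit satisfies
$$|Z_{jk}|\le\lambda+\gamma d_k,\qquad |\bar Z_{jg}|\le\Lambda_g:=\lambda+\gamma\bar\phi_g. \tag{3}$$
If the fit recovers $j\in S_g$, every false edge at $k\in V_g$ has $A^j_{kl}=\operatorname{sign}\theta_j$. Therefore
$$\bar Z_{jg}=\Lambda_g\operatorname{sign}\theta_j,\qquad \Lambda_g\le\sqrt n|\theta_j|+|\bar\xi_{jg}|+|\bar R_{jg}|. \tag{4}$$

**Lemma 1.** *Whp the following hold for every clean matrix $\hat B$, every $g$, and every $H$ that is either $V_g$ or a single output in $V_g$.*

*(i) If $s=o(\sqrt n)$, then $\max_j|R_{jH}|=o\big(L+\max_{j\in S_g}|Z_{jH}|\big)$.*

*(ii) If $Z_{jH}=\Lambda\operatorname{sign}\theta_j$ for all $j\in S_g$ and some $\Lambda\ge0$, then $\max_j|R_{jH}|=o\big(L/\sqrt{|H|}+\Lambda\big)$.*

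*(iii) For every output $k$, $\max_j|Z_{jk}|\ge cL$.*

*Proof.* Write $S=S_g$.

(i) Conditioning on $x_j$ shows that $\sum_{i\in S}|(\Sigma-I)_{ji}|\le C(s+\sqrt{s\log n})/\sqrt n=o(1)$ for all $j,g$. Hence $\|R_{\cdot H}\|_\infty=o(\|\Delta_{\cdot H}\|_\infty)$. Now use $\Delta=\xi-Z+R$ on $S$, together with (1).

(ii) Let $\sigma=\operatorname{sign}\theta_S$. Then $\Delta_{SH}=\Sigma_{SS}^{-1}(\xi_{SH}-\Lambda\sigma)$. By linearity, it suffices to show that each $v\in\{\xi_{SH},\sigma\}$ contributes $o(\|v\|_\infty)$ to $R_{jH}$.

For $j\notin S$, the contribution is $-x_j^TX_S\Sigma_{SS}^{-1}v/n$. Given $X_S$ and $E$, it is Gaussian with variance $v^T\Sigma_{SS}^{-1}v/n\le2s\|v\|_\infty^2/n$. It is therefore uniformly $O(\sqrt{s\log n/n})\,\|v\|_\infty$.

On $S$, the contribution is $Qv$, where $Q=\Sigma_{SS}^{-1}-I$ has norm $O(\sqrt{(s+\log n)/n})$. The law of $Q\xi_{SH}$ is rotation invariant, and that of $Q\sigma$ is invariant under orthogonal maps fixing $\sigma$. The component of $Q\sigma$ along $\sigma$ has entries at most $\|Q\|$. Concentration on the sphere now gives, in both cases,
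$$\|Qv\|_\infty\le C\|Q\|\,\|v\|_2\sqrt{\log n/s}=o(\|v\|_\infty).$$

(iii) The residual $y_k-X\hat\beta_k$ lies in the span of $e_k$ and $X_S$. Its norm is at least the distance from $e_k$ to the span of $X_S$, which exceeds $\sqrt n/2$ whp. There are at least $sG$ irrelevant inputs, and they are independent of $e_k$ and $X_S$. For a fixed unit vector $v$, the probability that all of them satisfy $|x_j^Tv|\le\sqrt{\log G}$ is at most $\exp(-sG^{1/2-o(1)})$. Take a union bound over $k$ and over a $1/n$-net of the unit sphere of the span, of size at most $(3n)^{s+1}$. Since $\|x_j\|\le2\sqrt n$, the claim follows. ∎

**Lemma 2.** *Let $\mathcal U$ be a nonempty collection of single outputs, or of groups, determined by $Y$. Fix $\eta\in(0,1)$. Condition on $E$ and the relevant inputs, and assume that the cosine and norm bounds above hold for the $e_k$ and $\bar e_g$. With probability at least $1-\exp(-n^{c})$, some irrelevant $j$ and some $H\in\mathcal U$ satisfy*
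$$\sqrt{|H|}\,|\xi_{jH}|\ge(1-\eta)\sqrt{2\log(J|\mathcal U|)}.$$

*Proof.* For irrelevant $j$, the variables $x_j^Te_H/\|e_H\|$ are standard normal with pairwise correlations at most $r_*$. Put $z=(1-\eta/2)\sqrt{2\log(J|\mathcal U|)}$ and $\pi_z=P(N(0,1)>z)$. Two of the variables both exceed $z$ with probability at most $e^{-z^2/(1+r_*)}\le n^{o(1)}\pi_z^2$. By the second moment inequality, at least one exceeds $z$ with probability at least $n^{-o(1)}\min(1,|\mathcal U|\pi_z)$. There are at least $J/2$ independent choices of $j$, and $\min(J,J|\mathcal U|\pi_z)$ is at least a power of $n$. ∎

The last lemma uses the method of [11, 12]. We include a proof because we need dependent blocks.

**Lemma 3.** *Let $z_1,\dots,z_P$, with $P\le K$, be uniform on $S^{n-1}$ and divided into independent blocks of bounded size. Let $\psi$ vanish outside $[-r_*,r_*]$, with $|\psi|\le M$ and $p=\mathbb E|\psi(r)|$. Put $\psi_0=\psi-\mathbb E\psi(r)$. Let $F_{kl}=\psi_0(z_k^Tz_l)$ across blocks and $F_{kl}=0$ within blocks. With probability at least $1-K^{-2}$,*
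$$\|F\|+\|F\mathbf 1\|_\infty\le C\big(Ppr_*+\sqrt{PpM\log n}+M\log n\big).$$

*Proof.* Given $z_k$, the $k$-th row sum splits into boundedly many sums of independent centered terms, each term of variance at most $Mp$. Bernstein's inequality bounds $\|F\mathbf 1\|_\infty$.

Let $\mathcal T$ be the integral operator on the sphere with kernel $\psi_0$. By the Funk–Hecke formula, its eigenvalues are $0$ and $\mathbb E[\psi(r)\mathcal P_i(r)]$ for $i\ge1$. The normalized Gegenbauer polynomials satisfy $\mathcal P_i(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^i$, where $\zeta$ is a coordinate of a uniform point on $S^{n-2}$. Thus $|\mathcal P_i(t)|\le|t|+(n-1)^{-1/2}$, and $\|\mathcal T\|\le2pr_*$.

Take $\ell=C\log n$. Rudelson's inequality [15] states that, for at most $P$ vectors in a Hilbert space and independent random signs $\varepsilon_i$,
$$\Big(\mathbb E\big\|\textstyle\sum\varepsilon_iv_i\otimes v_i\big\|^\ell\Big)^{1/\ell}\le C\sqrt\ell\,\max_i\|v_i\|\;\big\|\sum v_i\otimes v_i\big\|^{1/2}.$$
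For independent random vectors, symmetrizing and solving the resulting quadratic inequality gives
$$\Big\|\,\big\|\textstyle\sum v_i\otimes v_i\big\|^{1/2}\Big\|_{L^{2\ell}}\le\big\|\sum\mathbb E\,v_i\otimes v_i\big\|^{1/2}+C\sqrt\ell\,\big\|\max_i\|v_i\|\big\|_{L^{2\ell}}. \tag{5}$$

Consider a rectangular matrix $F'_{kl}=\psi_0(z_k^Tz'_l)$ built from independent points, with at most $P$ rows and columns. Given the $z'_l$, its rows are independent. Their second moment matrix $\mathcal G$ is the Gram matrix of the functions $\varphi_l=\psi_0(\langle\cdot,z'_l\rangle)$. We have $\|\varphi_l\|^2\le Mp$ and $\mathbb E\,\varphi_l\otimes\varphi_l=\mathcal T^2$. By (5), the $L^{2\ell}$ norm of $\|\mathcal G\|^{1/2}$ is at most $\sqrt P\|\mathcal T\|+C\sqrt{\ell Mp}$.

By Bernstein's inequality, the largest row norm of $F'$ has $L^{2\ell}$ norm at most $C(\sqrt{PMp}+M\sqrt\ell)$. Applying (5) conditionally to the rows gives
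$$\big\|\,\|F'\|\,\big\|_{L^{2\ell}}\le P\|\mathcal T\|+C\sqrt{\ell PMp}+CM\ell.$$

Finally, let $\Pi$ be the coordinate projection that keeps each block independently with probability $1/2$. Then $F=4\,\mathbb E_\Pi[\Pi F(I-\Pi)]$, and $\Pi F(I-\Pi)$ consists of boundedly many submatrices of type $F'$. Jensen's and Markov's inequalities complete the proof. ∎

### A.2 Proof of Theorem 1

For $t>0$, put $\sigma^t_k=\operatorname{sign}(v_k)\mathbf 1\{|v_k|>t\}$. Each of $|v_k|$, $|v_k\pm v_l|$ and $\max(|v_k|,|v_l|)$ is the integral over $t$ of the same expression in $\sigma^t$. It therefore suffices to treat $v=\sigma\in\{0,\pm1\}^K$.

With $\chi_k=|\sigma_k|$, we have
$$|\sigma_k\mp\sigma_l|=\chi_k+\chi_l-\chi_k\chi_l\mp\sigma_k\sigma_l.$$
Let $W$ and $W'$ be the unsigned and signed weight matrices of the cross-group pairs. These pairs contribute
$$\chi^TW\mathbf 1-\tfrac12\chi^TW\chi-\tfrac12\sigma^TW'\sigma$$
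to $\Omega(\sigma)$. The expectation is $p_\rho$ times the sum of $\max(\chi_k,\chi_l)$ over those pairs. The deviation from it is at most
$$\big(\|(W-\mathbb EW)\mathbf 1\|_\infty+\|W-\mathbb EW\|+\|W'\|\big)\|\sigma\|_1.$$

Apply Lemma 3 to the points $y_k/\|y_k\|$, with $\psi(r)=r\mathbf 1\{\rho<|r|\le r_*\}$ and then with $|\psi|$. Whp the truncation at $r_*$ changes no weight, and it changes each expected weight by at most $(nJK)^{-3}$. The bracket is thus at most $C\sqrt{r_*\log n}\,(1+D)$.

Within groups, all weights equal $r_0+O(r_*)$ and all signs are positive. Adding the within-group pairs to the OSCAR sum costs at most $mp_\rho\|\sigma\|_1=O(n^{-1/2})\|\sigma\|_1$. ∎

### A.3 Proof of Theorem 2

Theorem 1, applied to coordinate vectors, gives uniformly in $k$
$$\phi_k=D+o(D+T),\qquad d_k=(1+o(1))(D+T). \tag{6}$$
Let $j\in S_g$, assume by symmetry that $\theta_j>0$, and put $\Lambda_*=\sqrt n\,b^*$. For this one input, whp $\xi_{jk}=o(L)$ for all $k\in V_g$.

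**(a)** For a small fixed $\eta>0$, take
$$\gamma=L/(D+T),\qquad \lambda=\Lambda_*-qL+4\eta L.$$
We first show that, for every row $i$ and every $v\in\mathbb R^K$,
$$\langle\xi_{i\cdot},v\rangle\le(\lambda-2\eta L)\|v\|_1+\gamma\Omega(v). \tag{7}$$
As in A.2, we may take $v=\sigma\in\{0,\pm1\}^K$. If $\|\sigma\|_1>\eta K$, then (1) bounds the left side by $2\eta^{-1/2}\|\sigma\|_1$, and (7) follows because $L\to\infty$.

Suppose that $\|\sigma\|_1\le\eta K$. For $1\le x\le m$,
$$Lx^{-1/2}\le\Lambda_*+(1-q)L\,\frac{m-x}{m-1}=\Lambda_*+\gamma r_0(m-x).$$
This holds at both endpoints, and hence everywhere by convexity. By (1), every subset $H$ of a group therefore satisfies
$$\Big|\sum_{k\in H}\xi_{ik}\Big|\le(\Lambda_*+o(L))|H|+\gamma r_0|H|(m-|H|).$$
Sum this over the positive and negative parts of $\sigma$ in each group. The last terms add up to $\gamma$ times the within-group penalty in Theorem 1. Moreover, $\gamma$ times the OSCAR term is at least $(1-\eta)qL\|\sigma\|_1$, and $\gamma$ times the error term is $o(L)\|\sigma\|_1$. This proves (7).

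Now let $\hat B$ minimize the objective over clean matrices. Condition (2) holds on the support of $B$, so $Z=O(L)$ there. Lemma 1(i) gives $R=o(L)$ entrywise.

Fix a row $i$ and let $U=\{l:\beta_{il}=0\}$. The restricted problem supplies subgradients for the edges with an endpoint outside $U$. These edges have total weight at most $mr_*$ at each $l\in U$. Subtracting their contribution from $Z_{il}$ leaves $\zeta_l=\xi_{il}+o(L)$. Let $\Omega_U$ be the penalty of the subgraph induced on $U$. By (7),
$$\langle\zeta,v\rangle\le(\lambda-\eta L)\|v\|_1+\gamma\Omega_U(v)\qquad\text{for all }v\in\mathbb R^U.$$
By duality, $\zeta\in(\lambda-\eta L)[-1,1]^U+\gamma\,\partial\Omega_U(0)$. This completes (2) with $|u_{il}|<1$ off the support, so $\hat B$ is the unique fit.

Suppose that $H=\{k\in V_g:\hat\beta_{jk}\le0\}$ is nonempty, and average (2) over $H$. True edges inside $H$ cancel, and true edges leaving $H$ contribute negatively. By (6),
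$$\sqrt n\,\theta_j-o(L)\le Z_{jH}\le\lambda+\gamma\max_k\phi_k=\Lambda_*+4\eta L+o(L).$$
This is impossible when $\eta$ is small.

**(b)** Suppose that some fit recovers $j$. By (3), (4) and Lemma 1(i),
$$\sqrt n\,\theta_j\ge(1-o(1))\Lambda_g-o(L).$$
It remains to bound $\Lambda_g$ from below in two ways.

Apply Lemma 2 to all single outputs. With (3) and Lemma 1(i), it gives an output $k$ with $\lambda+\gamma d_k\ge(1-o(1))L$. By (6), $\Lambda_g\ge(q-o(1))L$.

Next, the groups of columns of $Y$ are exchangeable. Hence whp at least $G/\log G$ groups $g'$ have $\bar\phi_{g'}\le\bar\phi_g$. Applying Lemma 2 to these groups gives, in the same way, one for which $\Lambda_g\ge\Lambda_{g'}\ge(1-o(1))L/\sqrt m$.

Together, these bounds give $\theta_j\ge(1-o(1))b^*$. ∎

### A.4 Proof of Theorem 3

Let $\tilde r_{kl}$ be the cosine between $e_k$ and $e_l$. If $a<\infty$, then $h=(a+o(1))\omega$. Expanding $y_k^Ty_l$ and using the bounds of A.1 gives, uniformly,
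$$r_{kl}=\tilde r_{kl}+a\omega\,\mathbf 1\{k,l\text{ in the same group}\}+o(\omega). \tag{8}$$
For fixed $t\ge0$, we have $P(\tilde r_{kl}>t\omega)=K^{-t^2+o(1)}$. The $\tilde r_{kl}$ are pairwise independent, and for fixed $k$ they are mutually independent. Below, $\eta>0$ is a sufficiently small constant.

**(a)** First let $1<\nu<\infty$. Put $t'=\sqrt\nu-2\eta>1$ and take
$$\rho=(\sqrt\nu-\eta)\omega,\qquad \gamma=1/\omega,\qquad \lambda=2L/\sqrt m+K^{1-t'^2+\eta}.$$
Every edge then has capacity $\gamma w_{kl}\in[1,C]$.

*False edges.* By (8), each false edge satisfies $|\tilde r_{kl}|>t'\omega$. This event has probability $p'=K^{-t'^2+o(1)}$. Since $Kp'\le K^{-c}$, whp every output lies in at most a constant number $C_0$ of such pairs.

Reveal the $e_l$ one at a time, beginning with $V_g$. Let $\Gamma_l$ count the pairs of this kind that join $l$ to earlier members of $V_g$. Its conditional mean is at most $mp'$. Since $e^x\le1+2x$ on $[0,1]$,
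$$\mathbb E\exp\Big(\sum_l\min(\Gamma_l,C_0)/C_0\Big)\le\exp(2Kmp'/C_0).$$
Markov's inequality and a union bound give, for all $k$ and $g$,
$$\gamma\phi_k\le C,\qquad \gamma\bar\phi_g\le C\big(Kp'+m^{-1}\log K\big)=o(\lambda). \tag{9}$$

*True edges.* By (8), every within-group pair with $(\sqrt\alpha-\eta/2)\omega<\tilde r_{kl}\le r_*$ is a true edge. This event has a probability $p$ with $mp\ge K^c$. Apply Lemma 3 to its indicator in each group. The degrees are $(1+o(1))mp$, and the centered adjacency matrix has norm $o(mp)$. Hence the true edges leaving any $H\subset V_g$ with $|H|\le m/2$ have total capacity at least
$$(1-o(1))mp|H|-p|H|^2\ge K^c|H|/3. \tag{10}$$

*Certificate.* For $k\in V_g$ and $S=S_g$, let $\hat\beta_k$ vanish off $S$ and equal
$$\theta_S+n^{-1/2}\Sigma_{SS}^{-1}\big(\bar\xi_{Sg}-\Lambda_g\operatorname{sign}\theta_S\big)$$
on $S$. Then $\bar Z_{Sg}=\Lambda_g\operatorname{sign}\theta_S$. Lemma 1(ii) and (9) give $\bar R_{jg}=o(\lambda)$, and therefore
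$$|\Delta_{jk}|\le(1+o(1))(L/\sqrt m+\lambda).$$
For small $\eta$, this is less than $\sqrt n\,b$ under either hypothesis of (a). Thus $\hat B$ has the correct signs.

On false edges, set $A^j_{kl}=\operatorname{sign}(\hat\beta_{jk}-\operatorname{sign}(r_{kl})\hat\beta_{jl})$, with $\operatorname{sign}0=0$. Let $\Phi_{jk}$ be their contribution to (2). For $k\in V_g$, set $u_{jk}=(\bar Z_{jg}-\bar\Phi_{jg})/\lambda$. This equals $\operatorname{sign}\theta_j$ if $j\in S_g$. Otherwise its absolute value is at most $1/2+o(1)$.

What remains to be supplied in (2) is
$$(\xi_{jk}-\bar\xi_{jg})-(\Phi_{jk}-\bar\Phi_{jg}).$$
This sums to zero over $V_g$ and has entries $O(L)$. Its sum over any $H\subset V_g$ is therefore $O(L\min(|H|,m-|H|))$. By (10) and the max-flow min-cut theorem, it is the divergence of a flow on the true edges with $|A^j_{kl}|\le1$. These are valid subgradients, since $\hat B$ is constant on groups. Hence $\hat B$ is the unique fit.

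*Remaining cases.* If $a=\infty$, take $\rho=r_*$, $\gamma=1/r_*$ and $\lambda=2L/\sqrt m$. The graph is then exactly the union of the group cliques, and the same certificate applies. If $\nu\le1$, take $\gamma=0$ and $\lambda=2L$, and build the certificate with single outputs in place of groups. No flow is needed, and the fit is exact once $\sqrt n\,b\ge4L$.

**Edge counts for (b) and (c).** Suppose that $\nu<1+\alpha/2$. For $k\in V_g$, let $N_k(t)$ and $M_k(t)$ count the outputs $l\neq k$ with $|r_{kl}|\ge t\omega$, inside and outside $V_g$ respectively. For a given $k$, (8) and Markov's inequality give, whp,
$$N_k(t)\le K^{\alpha-(t-a)_+^2+o(1)},\qquad M_k(t)\le K^{1-t^2+o(1)}.$$
Chebyshev's inequality gives, whp,
$$\bar M_g(t)\ge K^{1-t^2-o(1)}\ \text{ if }t^2<1+\alpha,\qquad M_k(t)\ge K^{1-t^2-o(1)}\ \text{ if }t<1.$$
The counts are monotone and the exponents are continuous. A finite grid therefore makes these bounds uniform on compact subsets of the stated ranges.

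Now $N_k$ vanishes for $t\ge\sqrt\nu+\eta$, and $M_k$ vanishes for $t\ge1+\eta$. The function $\alpha-1+t^2-(t-a)_+^2$ is nondecreasing for $t\ge0$, and it equals $\nu-1+2a\eta$ at $t=\sqrt\nu+\eta$. It follows that whp, for all $t\ge0$,
$$N_k(t)+M_k(t)\le K^{\kappa+\epsilon/2}\bar M_g(t). \tag{11}$$
If $\nu<1$, we also have whp, for all $t\ge0$,
$$N_k(t)\le K^{-c}M_k(t). \tag{12}$$

On the finitely many observed correlations, any nondecreasing $\tau\ge0$ is a nonnegative combination of the indicators $\mathbf 1\{r\ge t\omega\}$. Thus (11) and (12) hold for the weighted degrees, simultaneously for all $\tau$.

Call $k$ *typical* if (12) holds. When $\nu<1$, Markov's inequality shows that whp all but $o(K)$ outputs are typical. The same holds for all but $o(m)$ outputs of a given group.

**(b)** Let $j\in S_g$ attain the minimum $b$, and suppose that some fit is exact. By (4), Lemma 1(ii) applies to $V_g$. Lemma 2 for this one group, together with (3), gives $\Lambda_g\ge cL/\sqrt m$. Since whp $\bar\xi_{jg}=o(L/\sqrt m)$, (4) yields
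$$\sqrt n\,b\ge\Lambda_g/2\ge cL/\sqrt m.$$
This settles the case $\nu\ge1+\alpha/2$.

By Lemma 1(iii) and (3), $\lambda+\gamma d_k\ge cL$ for every $k$. If $\nu<1+\alpha/2$, apply (11) to one $k\in V_g$ to obtain
$$\Lambda_g\ge K^{-\kappa-\epsilon/2}(\lambda+\gamma d_k)\ge cLK^{-\kappa-\epsilon/2}.$$
This contradicts $\sqrt n\,b\le K^{-\kappa-\epsilon}$.

If $\nu<1$, at least half of the outputs in $V_g$ are typical, and these have $\phi_k\ge d_k/2$. Hence $\Lambda_g\ge cL/4$, which proves the second claim.

**(c)** As $\rho$ varies, at most $K^2$ different weighted graphs occur. For each, let $\mathcal U$ consist of the $\lceil K/\log K\rceil$ outputs of smallest degree. Lemma 2 holds for all these collections at once, by a union bound. By (3) and Lemma 1(i), every clean fit therefore has
$$\lambda+\gamma d_k\ge(1-o(1))L$$
for some $k\in\mathcal U$, and hence for every $k\notin\mathcal U$.

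Whp, all but $o(K)$ outputs $k$ lie outside $\mathcal U$, are typical, and satisfy $|\xi_{j_gk}|\le\sqrt L$, where $g$ is the group of $k$. Take such a $k$, put $j=j_g$, and suppose that $\hat\beta_{jk}>0$. The fit is clean, so $\hat\beta_{jl}=0$ and $A^j_{kl}=1$ for every $l\notin V_g$. By (2), (12) and Lemma 1(i),
$$(1-o(1))(\lambda+\gamma d_k)\le Z_{jk}\le\sqrt n|\theta_j|+\sqrt L+o(L+\lambda+\gamma d_k).$$
This contradicts $\sqrt n|\theta_j|\le(1-\epsilon)L$. The case $\hat\beta_{jk}<0$ is symmetric. ∎

### A.5 Proof of Theorem 4

It suffices to argue along subsequences on which $r_0/\omega\to a\in[0,\infty]$, the ratio $s/\sqrt n$ has a limit in $[0,\infty]$, and
$$\frac{\log_+(s/\sqrt n)}{2\log K}\to\kappa_0\in[0,\alpha/2).$$
Put $a_0=\sqrt{1+\kappa_0}-\sqrt\alpha>0$. Then
$$\frac{s\,b_{\rm graph}^2}{\omega}\to a_0,\qquad n\,b_{\rm graph}^2=(a_0+o(1))\frac{\sqrt n}{s}\sqrt{2\log K}.$$

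**(a)** Here $a>a_0$, so $\nu>1+\kappa_0$ and $\kappa>\kappa_0$. Also $\sqrt n\,b\ge K^{-\kappa_0-o(1)}$. Theorem 3(a) applies.

**(b)** Here $a<a_0$, so $\nu<1+\kappa_0$. There are three cases.

- If $\kappa_0>0$, then $\kappa<\kappa_0$ and $\sqrt n\,b\le K^{-\kappa_0+o(1)}$. The first claim of Theorem 3(b) applies.
- If $\kappa_0=0$ and $s/\sqrt n$ is bounded away from zero, then $\nu<1$ and $nb^2=O(\sqrt{\log n})=o(L^2)$. The second claim of Theorem 3(b) applies.
- If $s=o(\sqrt n)$, then $\nu<1$ and $b\le(1-\epsilon)b_{\rm lasso}$. It remains to extend the argument of Theorem 3(c) to all $\tau$ simultaneously.

For the last case, exact recovery would force every relevant coefficient to be nonzero, so it is enough to find one output that fails. Fix $j_g\in S_g$ for each $g$. Let $\mathcal U$ be the set of typical outputs $k$ with $|\xi_{j_gk}|\le\sqrt L$, where $g$ is the group of $k$. Whp $|\mathcal U|\ge K/2$.

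This set does not depend on $\tau,\lambda,\gamma$. It is determined by $E$ and the relevant inputs, which is all that the proof of Lemma 2 uses. Hence some $k\in\mathcal U$ has $|\xi_{ik}|\ge(1-o(1))L$ for an irrelevant input $i$. By (3) and Lemma 1(i), every clean fit, for every $\tau$, satisfies $\lambda+\gamma d_k\ge(1-o(1))L$. The last display of A.4 then forces $\hat\beta_{j_gk}=0$, so no fit is exact. ∎
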